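\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\hth}{\widehat\theta}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Clustered Normal Means with Unknown Variance:\\ Minimax Regret and Bayesian $t$-Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of $n$ normal means that take at most $k$ distinct values, when the grouping and the common variance are both unknown. Performance is measured by the regret against the best coordinatewise rule, in units of the variance. With no separation or boundedness assumption, we prove that the minimax regret has order $n^{1-1/k}$, uniformly in $1\le k\le n$. Whenever $k\to\infty$, it equals
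\[
(1+o(1))\,n\Big(1-\frac{1-q}{\sqrt{1+q^2}}\Big)^2,\qquad q=n^{-1/(2k)}.
\]
Hence regret $o(n)$ is attainable if and only if $k=o(\log n)$. We then analyze the random-order $t$-fusion prior of Song and Cheng, for parameters of polynomial size, $k\le K=O(\log n)$, and prior scale $n^{-c_0K}$ with $c_0$ a large constant. Its posterior mean has regret $O(\log n)$ on a single cluster. Among all estimators whose single-cluster regret is at most $n^\gamma$, $0<\gamma<1/2$, it has the smallest worst-case regret on $k\ge2$ clusters. This holds up to a constant factor when $K$ is fixed, and up to a factor $1+o(1)$ when $k/\log\log n\to\infty$.
\end{abstract}

\section{Introduction}\label{intro}

A high dimensional parameter often has many equal entries. When the equal entries are consecutive, one can exploit this by shrinking successive differences, as the fused lasso does \cite{TSRZK}. When their positions are unknown, the task is known as clustering or homogeneity pursuit \cite{KFW}. Song and Cheng \cite{SC} proposed one Bayesian device for both problems, a $t$ prior with a very small scale on successive differences. For $k$ consecutive blocks they obtained the squared contraction rate $k\log n$, with the error variance unknown. For clustering they applied the prior along a uniformly random ordering, and obtained the rate $\log n$ when there is a single cluster. They left the case of several clusters open, noting that overlapping clusters force a squared error of order $n$ on every method.

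The natural question for overlapping clusters is therefore how much is lost beyond this unavoidable error. Consider the model
\begin{equation}\label{model}
y_i=\theta_i^*+\sigma^*Z_i,\qquad Z_i\overset{iid}{\sim}N(0,1),\quad i=1,\dots,n.
\end{equation}
Let $\Theta_k$ be the set of pairs $(\theta^*,\sigma^*)\in\BR^n\times(0,\infty)$ for which $\theta^*$ has at most $k$ distinct entries. Following Robbins \cite{Rob}, we compare an estimator with an oracle who knows the parameters but must apply the same function to every observation:
\[
\Reg(\hth;\theta^*,\sigma^*)=\frac1{\sigma^{*2}}\Big\{E\|\hth-\theta^*\|^2-\inf_{\delta:\BR\to\BR}\sum_{i=1}^nE(\delta(y_i)-\theta_i^*)^2\Big\}.
\]
The minimax regret is $R(n,k)=\inf_{\hth}\sup_{\Theta_k}\Reg(\hth;\theta^*,\sigma^*)$. For a single cluster the oracle makes no error, so the regret is the normalized risk. The estimator $\hth=y$ always has regret at most $n$.

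When $\sigma^*$ is known, the oracle can be imitated very accurately \cite{JZ}. For $k$ clusters, the nonparametric maximum likelihood rule is within squared distance $k$ times a power of $\log n$ of the oracle rule \cite{SG}; see also \cite{ZV}. Chen and Wu \cite{CW} found the optimal empirical Bayes regret for compactly supported priors. Ignatiadis and Kankanala \cite{IK} proved regret bounds for Dirichlet process posteriors with bounded means. All of these results take the variance as given.

For unknown variance, the closest work concerns the variance itself. For iid samples from a $k$-component mixture with means in $[-M,M]$, bounded variance and $k=O(\log n/\log\log n)$, Wu and Yang \cite{WY} estimate the variance with error $O(M^2kn^{-1/(2k)})$. They show that this rate is optimal for fixed $k$. Bui \cite{Bui} treats a multivariate version with fixed $k$, and Kotekal \cite{Kot} treats bounded means without cluster structure. The rate in \cite{WY} suggests the exponent $1-1/k$ for fixed $k$ and bounded means. It does not give the dependence on $k$, a leading constant, or the behavior of a posterior.

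In this work we determine $R(n,k)$ up to absolute constants for all $k$, and up to a factor $1+o(1)$ whenever $k\to\infty$. Two clusters already cost a regret of order $\sqrt n$. When $k/\log n\to\infty$, no estimator has asymptotically smaller worst-case regret than $y$. Thus an unknown ordering and an unknown variance, each of which alone costs only logarithmic factors, together cost a power of $n$.

We also determine the worst-case regret of the $t$-fusion posterior mean over parameters of polynomial size. For fixed $k\ge2$ and a sufficiently small polynomial prior scale, it has order $n(\log n/n)^{1/k}$. The rate $\log n$ of \cite[Theorem 3.2]{SC} is the value of this expression at $k=1$. For $\log\log n\prec k\prec\log n$ and a suitably smaller scale, it is $(4+o(1))R(n,k)$. Both the logarithm and the factor $4$ are forced on every estimator that performs well on a single cluster.

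Section \ref{secmm} treats the minimax problem and Section \ref{secbayes} the $t$-fusion prior. Section \ref{end} contains some remarks. All proofs are in the Appendix.

We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\|\cdot\|$ for the Euclidean or $L_2(\BR)$ norm. For densities $f,g$ we put $\|h\|_f^2=\int h^2f$, $H(f,g)=\|\sqrt f-\sqrt g\|$ and $I(f)=\|f'/f\|_f^2$. The relation $a_n\prec b_n$ means $a_n/b_n\to0$, and $a_n\asymp b_n$ means that the ratio is bounded away from $0$ and $\infty$. Positive constants $c,C$ may change from line to line. They depend only on quantities declared to be fixed.

\section{Minimax regret under unknown variance}\label{secmm}

\subsection{Mixture modeling}

Let $\mM_k$ be the set of densities $g=G*\phi_\sigma$, where $G$ is a probability measure with at most $k$ atoms and $\sigma>0$. The density determines $\sigma$, which we denote by $\sigma_g$. For $(\theta^*,\sigma^*)\in\Theta_k$, the average density of the observations,
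\[
f(t)=\frac1n\sum_{i=1}^n\phi_{\sigma^*}(t-\theta_i^*),
\]
belongs to $\mM_k$. For every $h\in L_2(f)$, expanding the square gives
\begin{equation}\label{tweedie}
\sum_{i=1}^nE(y_i+h(y_i)-\theta_i^*)^2=n\sigma^{*2}-n\sigma^{*4}I(f)+n\|h-\sigma^{*2}f'/f\|_f^2 .
\end{equation}
The oracle thus uses Tweedie's rule $t+\sigma^{*2}f'(t)/f(t)$. The score $f'/f$ can be estimated well without knowing $\sigma^*$. The difficulty lies in its multiplier: using $v$ in place of $\sigma^{*2}$ costs a regret of $n(v-\sigma^{*2})^2I(f)/\sigma^{*2}$.

\subsection{Resolution of the variance}

We need to know how far apart the variances of two nearly indistinguishable members of $\mM_k$ can be. For probability measures on $\BR$, define the metric
\[
d(P,Q)=\sup_{m=1,2,\dots}\ \sup_{\text{intervals }U}\ m^{-1/2}\Big|\sqrt{P(U)+e^{-m}}-\sqrt{Q(U)+e^{-m}}\Big|.
\]
We identify densities with their measures. As in multiscale testing \cite{DS}, each scale has its own weight. The weights put the empirical measure within $O_P(n^{-1/2})$ of its mean, with no logarithmic factor. For $0<q<1$, let
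\[
\Lambda(q)=\frac{1+q^2}{(1-q)^2},\qquad
\psi_1(q)=\big(1-\Lambda(q)^{-1/2}\big)^2,\qquad
\psi_2(q)=\frac{(\Lambda(q)-1)^2}{\Lambda(q)} .
\]
These functions are increasing. As $q\to0$, we have $\psi_1(q)\sim q^2$ and $\psi_2(q)\sim4q^2$.

\begin{theorem}[Variance resolution]\label{thmres}
Fix $q_0<1$. There are constants $c_1,C_1$ such that the following hold for all $k\ge1$ and $0<q\le q_0$.
\begin{itemize}
\item[(a)] If $f,g\in\mM_k$ and $\sigma_f^2\ge\Lambda(q)\sigma_g^2$, then $d(f,g)\ge c_1k^{-7}q^k$.
\item[(b)] Some probability measure $G$ on $[-C_1\sqrt k,C_1\sqrt k]$ with at most $k$ atoms satisfies
$\chi^2\big(G*\phi_1\,\|\,N(0,\Lambda(q))\big)\le C_1k^4q^{2k}$.
\end{itemize}
\end{theorem}

Part (a) is the main ingredient of the paper. It holds for all weights and locations. Together with (b), it says that a single Gaussian is, up to a power of $k$, the easiest mixture to imitate with a smaller variance. Powers of $k$ disappear on taking $k$th roots, and this is why exact constants can be obtained below.

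The proof of (a) compares a positive definite matrix with one of rank $k$. Rank arguments of this kind appear in \cite{Lin} for moment matrices and in \cite{MWY} for trigonometric moment matrices. Here we use a weighted matrix of density values, in which the unknown mixing distribution of $f$ can be removed by Schur's product theorem. Part (b) uses a rescaled Gauss--Hermite rule, as in \cite{KOG}. The unscaled rule is used in \cite{WV,WY}.

\subsection{Minimax estimation}

\begin{theorem}[Minimax regret]\label{thmmm}
There are absolute constants $c,C$ such that
\[
c\,n^{1-1/k}\le R(n,k)\le C\,n^{1-1/k}\qquad\text{for all }1\le k\le n.
\]
If $k=k_n\le n$ tends to infinity, then
\[
R(n,k)=(1+o(1))\,n\,\psi_1\big(n^{-1/(2k)}\big).
\]
\end{theorem}

In particular, $R(n,k)\sim n^{1-1/k}$ when $1\prec k\prec\log n$, and $R(n,k)=o(n)$ exactly when $k\prec\log n$.

For $2\le k=O(\log n)$, the following estimator attains the bound. Let $P_n$ be the empirical measure of the data, let $C_0$ be the absolute constant of Lemma \ref{emp}, and put
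\[
\mC=\Big\{g\in\mM_k:\ d(P_n,g)<\inf_{\tilde g\in\mM_k}d(P_n,\tilde g)+C_0\sqrt{k/n}\Big\}.
\]
Let $\sigma_-$ and $\sigma_+$ be the infimum and supremum of $\sigma_g$ over $\mC$, and choose $\widehat g\in\mC$. By continuity it suffices to use rational parameters, so these choices are measurable. Define the regularized score
\[
S_g=\frac{g'}{g+\rho/\sigma_g},\qquad \rho=\exp\{-(\log n)^4\}.
\]
Let $\ell$ be the least number such that $k$ intervals of length $2\ell$ cover the data. Set
\begin{equation}\label{est}
\hth_i=y_i+\big[\sigma_-\sigma_+S_{\widehat g}(y_i)\big]_{-n\ell}^{n\ell},
\end{equation}
where the bracket denotes truncation to $[-n\ell,n\ell]$. If $\sigma_+=\infty$, set $\hth=y$. Thus the multiplier in Tweedie's rule is the geometric mean of the extreme variances compatible with the data. The truncation only controls the loss on a very unlikely event.

\section{Bayesian clustering via $t$-fusion}\label{secbayes}

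\subsection{Regret of the posterior mean}

The clustering prior of \cite{SC} draws a uniformly random permutation $r$ of $\{1,\dots,n\}$ and then, with independent increments given $\sigma$,
\begin{equation}\label{prior}
\begin{split}
&\sigma^2\sim\mbox{Inverse-Gamma}(a_\sigma,b_\sigma),\qquad \theta_{r(1)}\,|\,\sigma\sim N(0,\lambda_1\sigma^2),\\
&(\theta_{r(i)}-\theta_{r(i-1)})\,|\,\sigma\sim s\sigma\, t_\nu,\qquad i=2,\dots,n.
\end{split}
\end{equation}
Fix $a_\sigma>0$, $\nu>0$ and $A\ge1$. We consider the parameters of polynomial size,
\[
\Theta_k(A)=\{(\theta^*,\sigma^*)\in\Theta_k:\ n^{-A}\le\sigma^*\le n^A,\ \max_i|\theta_i^*|\le n^A\sigma^*\},
\]
and the hyperparameters
\begin{equation}\label{hyper}
\lambda_1=n^{2A},\qquad b_\sigma=n^{-2A},\qquad s=n^{-c_0K},\qquad 1\le K\le A\log n .
\end{equation}
Here $K$ is an upper bound on the number of clusters, and $c_0$ is a fixed constant that is sufficiently large in terms of $(A,a_\sigma,\nu)$. A fixed $K$ gives the polynomially small scale used in \cite[Theorem 3.2]{SC}. Let $\hth^{\,t}$ denote the posterior mean.

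\begin{theorem}[Regret of $t$-fusion]\label{thmt}
Use the prior (\ref{prior}) with (\ref{hyper}). There is a constant $C$ such that, with
\[
\bar q=\big(Ck^{15}K\log n/n\big)^{1/(2k)},
\]
the following hold as $n\to\infty$, uniformly over $1\le k\le K$ and $(\theta^*,\sigma^*)\in\Theta_k(A)$.
\begin{itemize}
\item[(a)] The expected posterior probability of the following event tends to one: $\theta$ is within distance $n^{-12}\sigma$ of a vector with at most $k$ distinct entries, and $\Lambda(\bar q)^{-1}\le\sigma^2/\sigma^{*2}\le\Lambda(\bar q)$.
\item[(b)] If $k=1$, then $\Reg(\hth^{\,t};\theta^*,\sigma^*)\le C\log n$.
\item[(c)] If $k\ge2$, then $\Reg(\hth^{\,t};\theta^*,\sigma^*)\le(1+o(1))\,n\,\psi_2(\bar q)$.
\end{itemize}
\end{theorem}

The proof first removes the very small increments. What remains is a mixture of finite mixtures \cite{MH}, except that one observation is assigned to each component in advance. We then combine a prior mass and testing argument \cite{GGV} in the metric $d$ with Theorem \ref{thmres}(a).

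\subsection{The price of adaptation}

The bound in Theorem \ref{thmt}(c) exceeds the minimax regret. The next theorem shows that an excess is forced by part (b). Its proof uses the change of measure behind the constrained risk inequality of \cite{BL}.

\begin{theorem}[Adaptation lower bound]\label{thmad}
Fix $A\ge1$ and $0<\gamma<1/2$. Suppose that $\hth$ has regret at most $n^\gamma$ on $\Theta_1(A)$. Then for large $n$ and all $2\le k\le A\log n$,
\[
\sup_{\Theta_k(A)}\Reg(\hth;\theta^*,\sigma^*)\ge c\,n(\log n/n)^{1/k}.
\]
If moreover $k\to\infty$, the supremum is at least $(1-o(1))\,n\,\psi_2\big((\log n/n)^{1/(2k)}\big)$.
\end{theorem}

\begin{corollary}\label{cor}
Use the prior (\ref{prior}) with (\ref{hyper}), and let $2\le k\le K$.
\begin{itemize}
\item[(a)] If $K$ is fixed, then $\sup_{\Theta_k(A)}\Reg(\hth^{\,t};\theta^*,\sigma^*)\asymp n(\log n/n)^{1/k}$.
\item[(b)] If $k/\log\log n\to\infty$, then $\sup_{\Theta_k(A)}\Reg(\hth^{\,t};\theta^*,\sigma^*)=(1+o(1))\,n\,\psi_2(n^{-1/(2k)})$.
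\end{itemize}
No estimator satisfying the hypothesis of Theorem \ref{thmad} improves the order in (a) or the leading constant in (b).
\end{corollary}

The single choice $K=\lfloor A\log n\rfloor$ covers every $k\le K$ in (b). Table \ref{tab} shows the limits when $k$ is proportional to $\log n$. Already at $k\sim\frac12\log n$, every estimator that is accurate on a single cluster has a larger worst-case regret than the raw data.

\begin{table}[ht]
\caption{Limits of worst-case regret divided by $n$, evaluated from the formulas above.}\label{tab}
\begin{center}
\begin{tabular}{lcccc}\hline
$\lim k/\log n$ & $1/4$ & $1/2$ & $1$ & $2$\\\hline
Minimax, $\psi_1$ & 0.020 & 0.165 & 0.440 & 0.681\\
$t$-fusion and adaptation bound, $\psi_2$ & 0.096 & 1.19 & 6.95 & 30.9\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Final remarks}\label{end}

The least favorable configurations consist of $k$ overlapping clusters that look like one cluster with a larger variance. An estimator that is accurate on one cluster must fuse such data almost completely. The minimax estimator hedges between the two explanations, and for $1\prec k\prec\log n$ it goes about halfway. This accounts for the factor $4$.

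Our results concern the worst case over all separations, and well separated clusters can be much easier. For fixed $k\ge2$ we obtain the order of the regret but not its leading constant. The estimator (\ref{est}) requires $k$, and we make no claim about its computational cost. Theorem \ref{thmt} concerns the exact posterior under (\ref{prior}), rather than the re-ranking sampler of \cite{SC}. We do not know whether its conclusion holds for growing $k$ with a scale $s=n^{-c_0}$ that does not depend on $K$.

\appendix
\section{Appendix}

We begin with four auxiliary lemmas. Let $h_0,h_1,\dots$ be the Hermite functions, orthonormal in $L_2(\BR)$, with $h_0(x)=\pi^{-1/4}e^{-x^2/2}$. We use their standard properties \cite{Sze}, the bound $|h_j|\le1$ \cite{Ind}, and Mehler's formula: with $\beta=(1-q)/(1+q)$,
\begin{equation}\label{mehler}
M_q(x,x'):=\sum_{j\ge0}q^jh_j(x)h_j(x')
=\frac{\exp\{-\beta(x+x')^2/4-(x-x')^2/(4\beta)\}}{\sqrt{\pi(1-q^2)}} .
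\end{equation}
Note that $2\Lambda(q)-1=\beta^{-2}$.

\begin{lemma}\label{herm}
Let $x_1,\dots,x_m$ be the zeros of $h_m$, and let $e_l=(h_0(x_l),\dots,h_{m-1}(x_l))$. Then $x_l^2\le2(m-1)$, the vectors $e_l$ are orthogonal, and $\|e_l\|^2\ge cm^{-1/2}$. Moreover,
\[
\sum_{l=1}^m\frac{h_i(x_l)h_j(x_l)}{\|e_l\|^2}=1\{i=j\}\qquad\text{for }i+j\le2m-1 .
\]
\end{lemma}
\begin{proof}
The last statement is Gauss--Hermite quadrature. The zeros are the eigenvalues of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{j/2}$, $1\le j<m$. Bounding its row sums gives $x_l^2\le2(m-1)$. The Christoffel--Darboux formula gives the orthogonality, and also $\|e_l\|^2=h_m'(x_l)^2/2$.

Since $h_m''=-(2m+1-x^2)h_m$, the even function $V=h_m^2+h_m'^2/(2m+1-x^2)$ has derivative $2xh_m'^2/(2m+1-x^2)^2$. It therefore increases on $[0,\sqrt{2m+1})$, and $h_m'(x_l)^2\ge3V(x_l)\ge3V(0)$. For even $m$, $V(0)=h_m(0)^2=\pi^{-1/2}2^{-m}\binom m{m/2}$. For odd $m$, $V(0)=2mh_{m-1}(0)^2/(2m+1)$. Both are at least $cm^{-1/2}$.
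\end{proof}

\begin{lemma}\label{der}
Let $g=G*\phi_\sigma$. Then $I(g)\le\sigma^{-2}$, $\|(\sqrt g)'''\|\le C\sigma^{-3}$, and
\[
|g^{(j)}|\le C\sigma^{-j}g\,\{\log(e/(\sigma g))\}^{j/2},\qquad j=1,2,3 .
\]
If $g\in\mM_k$, then also $\int\sqrt g\le C\sqrt{k\sigma}$.
\end{lemma}
\begin{proof}
Let $Y=\mu+\sigma Z$, with $\mu\sim G$ and $Z\sim N(0,1)$ independent. Then $\sigma^jg^{(j)}(t)/g(t)$ is the conditional mean, given $Y=t$, of a fixed polynomial in $Z$ of degree $j$. For $j=1$ the polynomial is $-Z$. The function $(\sqrt g)'''/\sqrt g$ is a polynomial in the ratios $g^{(j)}/g$, so the first two bounds follow from Jensen's inequality and scaling. The pointwise bound follows from $E[e^{Z^2/2}\,|\,Y=t]=1/(\sqrt{2\pi}\sigma g(t))$ and Markov's inequality. For the last bound, use $\sqrt{\sum_l a_l}\le\sum_l\sqrt{a_l}$ and the fact that the square roots of the weights sum to at most $\sqrt k$.
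\end{proof}

\begin{lemma}\label{zeros}
Let $f,g\in\mM_k$ and $a>0$. Then $f-ag$ vanishes identically or has at most $k^2+2k$ real zeros. For every $n\ge2$,
\[
H^2(f,g)\le Ck^2(\log n)^2\{d^2(f,g)+1/n\}.
\]
\end{lemma}
\begin{proof}
Multiply $f-ag$ by $e^{t^2/(2\sigma_f^2)}$. If $\sigma_f=\sigma_g$, the result is a sum of at most $2k$ exponentials, so it is zero or has fewer than $2k$ zeros. Otherwise it is
$\sum_la_le^{\alpha_lt}-e^{bt^2}\sum_lb_le^{\beta_lt}$, with $b\ne0$ and distinct $\beta_l$. By Rolle's theorem, each operator $\frac{d}{dt}-\alpha_l$ lowers the number of zeros by at most one. Applying all of them leaves $e^{bt^2}\sum_lp_l(t)e^{\beta_lt}$, where the $p_l$ are nonzero polynomials of degree at most $k$. By Rolle's theorem again, this has fewer than $k(k+1)$ zeros.

Consequently, for $0\le j\le\log_2n$, the set $\{2^{-j-1}<1-\sqrt{g/f}\le2^{-j}\}$ is a union of $O(k^2)$ intervals. On each such interval $U$,
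\[
\int_U(\sqrt f-\sqrt g)^2\le4^{-j}\int_Uf\le4\Big\{\Big(\int_Uf\Big)^{1/2}-\Big(\int_Ug\Big)^{1/2}\Big\}^2\le C\{d^2(f,g)\log n+1/n\}.
\]
The last step takes $m=\lceil\log n\rceil$ in the definition of $d$. The rest of $\{g\le f\}$ contributes at most $n^{-2}$. Sum these bounds, and then interchange $f$ and $g$.
\end{proof}

\begin{lemma}\label{emp}
Let $y_1,\dots,y_n$ be independent, with continuous laws whose average is $P$. There is an absolute constant $C_0\ge1$ such that
$\Pr\{d(P_n,P)\ge C_0\sqrt{x/n}\}\le e^{-x}$ for all $x\ge1$.
\end{lemma}
\begin{proof}
Fix $m$, put $z=6m+x$, and split $\BR$ into $N=\lceil e^m\rceil$ consecutive cells of equal $P$-mass. For each union $U$ of consecutive cells, Bernstein's inequality gives $|P_n(U)-P(U)|\le C(\sqrt{P(U)z/n}+z/n)$, except with probability $2e^{-z}$.

For a given cell, let $W$ be the supremum of $n|P_n(U)-P(U)|$ over its subintervals. Symmetrization and Doob's inequality give $EW\le C\sqrt{n/N}$. Talagrand's inequality for independent bounded variables \cite{Mas} states that $W\le C(EW+\sqrt{vz}+z)$ except with probability $e^{-z}$. Here $v\le n/N$ is the largest variance of the sums involved.

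Every interval is a union of consecutive cells and at most two subintervals of cells. Hence, except with probability $3N^2e^{-z}\le12e^{-4m-x}$, all intervals satisfy
\[
|P_n(U)-P(U)|\le C\Big\{\sqrt{(P(U)+e^{-m})z/n}+z/n\Big\}.
\]
This implies $|\sqrt{P_n(U)+e^{-m}}-\sqrt{P(U)+e^{-m}}|\le C\sqrt{z/n}$. Since $z\le7mx$, summing the exceptional probabilities over $m$ completes the proof.
\end{proof}

We also record that
\begin{equation}\label{kol}
d^2(P,Q)\le\sup_U|P(U)-Q(U)|\le3d(P,Q).
\end{equation}

\vskip0.1in
{\noindent\bf Proof of Theorem \ref{thmres}}
\vskip0.05in

Write $\Lambda=\Lambda(q)$.

\emph{Part (a).} The metric $d$ is invariant under affine maps. It does not increase when both measures are convolved with the same Gaussian, because $|\sqrt{EX}-\sqrt{EX'}|^2\le E(\sqrt X-\sqrt{X'})^2$ for nonnegative $X,X'$. Such a convolution can lower the variance ratio to exactly $\Lambda$. We may therefore assume that $\sigma_g=1$ and $f=G*\phi_{\sqrt\Lambda}$, where $G(\{0\})\ge1/k$.

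Let $x_1,\dots,x_{k+1}$ be the zeros of $h_{k+1}$, and let $\alpha^2=4\beta\Lambda$. For a shift $\zeta\in[0,k^{-1/2}]$, put $u_i=\alpha x_i+\zeta$ and $t_{ij}=(u_i+u_j)/2$. For $p\in\{f,g\}$, define the $(k+1)\times(k+1)$ matrix
\[
N_p(i,j)=\frac{p(t_{ij})\,e^{-(u_i-u_j)^2/8}}{\{f(u_i)f(u_j)\}^{1/4}} .
\]
We use the identity
\begin{equation}\label{mid}
\phi_\sigma\Big(\frac{u+u'}2-\mu\Big)e^{-(u-u')^2/(8\sigma^2)}=\sqrt{\phi_\sigma(u-\mu)\phi_\sigma(u'-\mu)} .
\end{equation}
With $\sigma=1$, it shows that $N_g$ has rank at most $k$. With $\sigma^2=\Lambda$, it shows that
\[
Q_{ij}=\frac{f(t_{ij})\,e^{-(u_i-u_j)^2/(8\Lambda)}}{\sqrt{f(u_i)f(u_j)}}
\]
is a positive semidefinite matrix with unit diagonal. In particular $Q_{ij}\le1$, which gives
$|N_f(i,j)-N_g(i,j)|\le|f-g|(t_{ij})/\sqrt{f(t_{ij})}$. Testing $N_f$ on a null vector of $N_g$, we obtain
\begin{equation}\label{rank}
\lambda_{\min}(N_f)\le(k+1)\max_{i,j}\frac{|f-g|(t_{ij})}{\sqrt{f(t_{ij})}} .
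\end{equation}

We next bound the left side from below. Let
\[
B_{ij}=e^{-(1-1/\Lambda)(u_i-u_j)^2/8},\qquad D=\mathrm{diag}\{f(u_i)^{1/4}\}.
\]
Then $N_f$ is the entrywise product of $DBD$ and $Q$. Schur's product theorem, applied to $DBD-\lambda_{\min}(DBD)\,\mathrm{Id}$ and $Q$, gives $\lambda_{\min}(N_f)\ge\lambda_{\min}(DBD)$.

The atom at zero gives
\begin{equation}\label{flow}
f(\alpha x+\zeta)\ge f_0(x):=ck^{-1}e^{-2\beta x^2}\qquad\text{for }|x|\le\sqrt{2k}.
\end{equation}
Let $D_0=\mathrm{diag}\{f_0(x_i)^{1/4}\}$. Since $D\ge D_0$ entrywise and $B$ is positive definite, $\lambda_{\min}(DBD)\ge\lambda_{\min}(D_0BD_0)$. The exponent in the $(i,j)$ entry of $D_0BD_0$ is
\[
-\frac\beta2(x_i^2+x_j^2)-\frac{\beta(\Lambda-1)}2(x_i-x_j)^2=-\frac\beta4(x_i+x_j)^2-\frac{(x_i-x_j)^2}{4\beta}.
\]
By (\ref{mehler}) and Lemma \ref{herm}, in the positive semidefinite order,
\[
D_0BD_0\succeq ck^{-1/2}\big(M_q(x_i,x_j)\big)_{ij}\succeq ck^{-1/2}q^k\big(e_i^Te_j\big)_{ij}\succeq\lambda\,\mathrm{Id},\qquad \lambda:=cq^k/k .
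\]
Thus $\lambda_{\min}(N_f)\ge\lambda$. The diagonal entries of $D_0BD_0$ are also at least $\lambda$. Hence (\ref{flow}) gives $\sqrt{f(t_{ij})}\ge\min_l\sqrt{f_0(x_l)}\ge\lambda$.

All the points $t_{ij}$ lie in a window $W=[-C\sqrt k,C\sqrt k]$. By (\ref{rank}), for every $\zeta$ one of them belongs to
\[
F=\big\{t\in W:\ \sqrt{f(t)}\ge\lambda,\ |f-g|(t)\ge\lambda\sqrt{f(t)}/(k+1)\big\}.
\]
So $F$ has Lebesgue measure at least $k^{-1/2}(k+1)^{-2}$.

On $W$ we have $f\ge e^{-m}$ for an integer $m\le Ck$, and hence $|f'/f|\le C\sqrt k$ by Lemma \ref{der}. Using Lemma \ref{zeros}, split $W$ into $O(k^2)$ intervals of length at most one, on each of which $f-g$ keeps its sign and $f$ varies by a factor of at most two. One of these intervals, $U$, meets $F$ in measure at least $ck^{-9/2}$. Put $\bar f=\sup_Uf\ge\lambda^2$. Then
\[
\Delta:=\Big|\int_U(f-g)\Big|\ge ck^{-11/2}\lambda\sqrt{\bar f},\qquad a:=\int_Uf+e^{-m}\le2\bar f .
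\]
It follows that
$\sqrt m\,d(f,g)\ge\Delta/(2\sqrt a+\sqrt\Delta)\ge ck^{-11/2}\lambda$,
which proves (a).

\emph{Part (b).} Now let
\[
\alpha^2=\frac{2(1-\beta^2)}{\beta(1+\beta^2)},\qquad \kappa=\frac{2\beta}{1+\beta^2},\qquad p(x)=\sqrt{\kappa/\pi}\,e^{-\kappa x^2}.
\]
If $X$ has density $p$, then $\alpha X\sim N(0,\Lambda-1)$. A Gaussian integration and (\ref{mehler}) give
\begin{align*}
\int\frac{\phi_1(t-\alpha x)\phi_1(t-\alpha x')}{\phi_{\sqrt\Lambda}(t)}\,dt
&=\Lambda\beta\exp\Big\{\frac{\alpha^2\beta^2(x+x')^2-\alpha^2(x-x')^2}4\Big\}\\
&=(1-q^2)\frac{M_q(x,x')^2}{p(x)p(x')}.
\end{align*}
The second equality uses $\alpha^2\beta^2/2=\kappa-\beta$, $\alpha^2/2=1/\beta-\kappa$ and $\Lambda\beta\kappa=1$.

Take $m=k$ in Lemma \ref{herm}, and let the measure $\widetilde G$ put mass $p(x_l)/\|e_l\|^2$ at $\alpha x_l$. Expanding $M_q^2$ in its absolutely convergent series yields
\[
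\widetilde\chi^2:=\int\frac{(\widetilde G*\phi_1-\phi_{\sqrt\Lambda})^2}{\phi_{\sqrt\Lambda}}
=(1-q^2)\sum_{i,j\ge0}q^{i+j}\Big(\sum_{l=1}^k\frac{h_i(x_l)h_j(x_l)}{\|e_l\|^2}-1\{i=j\}\Big)^2 .
\]
The bracket vanishes for $i+j<2k$ and is always $O(k^{3/2})$. Hence $\widetilde\chi^2\le Ck^4q^{2k}$. By the Cauchy--Schwarz inequality, the total mass of $\widetilde G$ is within $\widetilde\chi$ of one. If $\widetilde\chi\le1/2$, normalizing $\widetilde G$ gives a probability measure whose $\chi^2$ divergence is at most $16\widetilde\chi^2$. Otherwise take the point mass at zero, whose divergence is $\Lambda\beta-1\le C\widetilde\chi^2$. In both cases the atoms are $O(\sqrt k)$. \qed

\vskip0.15in
From now on, fix $A\ge1$, put $q_0=e^{-1/(4A)}$ and $\Lambda_0=\Lambda(q_0)$, and take $C_1\ge1$. Unless stated otherwise, $k\le A\log n$ and $n$ is large. Then $q_0^k\ge n^{-1/4}$, so Theorem \ref{thmres} applies to every $q$ with $q^k\le n^{-1/4}$. The functions $\psi_1(q)/q^2$ and $\psi_2(q)/q^2$ extend to positive continuous functions on $[0,q_0]$. Multiplying $q$ by $1+o(1)$ therefore multiplies $\psi_1$ and $\psi_2$ by $1+o(1)$.

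The next lemma serves both upper bounds.

\begin{lemma}\label{plug}
Let $(\theta^*,1)\in\Theta_k$, and let $f$ be the average density. Put
\[
\mG=\{g\in\mM_k: d(f,g)\le(\log n)^2/\sqrt n\},\qquad \bar\sigma=\sup_{g\in\mG}\sigma_g\ge1 .
\]
Every $g\in\mG$ satisfies $\Lambda_0^{-1}\le\sigma_g^2\le\Lambda_0$ and $\|S_g\|_\infty\le(\log n)^C$. There is a random variable $L_0\ge0$, whose mean exceeds the oracle risk by at most one, with the following property. With probability at least $1-e^{-(\log n)^2}$, we have $\max_i|Z_i|\le2\log n$ and
\[
\sum_{i=1}^n\big(y_i+vS_g(y_i)-\theta_i^*\big)^2\le L_0+n\Big(\frac{|v-1|}{\bar\sigma}+n^{-0.3}\Big)^2
\]
simultaneously for all $g\in\mG$ and $0\le v\le\Lambda_0$.
\end{lemma}
\begin{proof}
The bounds on $\sigma_g$ follow from Theorem \ref{thmres}(a). By Lemma \ref{der}, $|g^{(j)}|/(g+\rho/\sigma_g)\le C(\log n)^{2j}$ for $j\le3$. So for some $b=(\log n)^C\ge2\log n$, all the functions $vS_g$ belong to
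\[
\mathcal F=\{h\in C^2(\BR):\ \|h\|_\infty,\|h'\|_\infty,\|h''\|_\infty\le b\}.
\]
Below, $\eta_n$ denotes quantities of the form $n^{-1/3}(\log n)^C$.

We first compare scores. For $g\in\mG$, Lemma \ref{zeros} gives $H(f,g)\le n^{-1/2}(\log n)^C$. By Plancherel's theorem, H\"older's inequality and Lemma \ref{der},
\[
\|(\sqrt f-\sqrt g)'\|\le H(f,g)^{2/3}\,\|(\sqrt f-\sqrt g)'''\|^{1/3}\le\eta_n .
\]
Since $\sqrt{I(g)}=2\|(\sqrt g)'\|\le1/\sigma_g$, we get $\sqrt{I(f)}\le1/\bar\sigma+\eta_n$. The score $g'/g$ has a bounded fourth moment under $g$, so the Cauchy--Schwarz inequality and Lemma \ref{der} give
\[
\|S_g-g'/g\|_g^2\le C\Big(\int\min\{g,\rho/\sigma_g\}\Big)^{1/2}\le C(k\rho)^{1/4}\le n^{-2}.
\]
Therefore
$\|S_g-f'/f\|_f\le bH(f,g)+n^{-1}+2\|(\sqrt f-\sqrt g)'\|\le\eta_n$, and
\begin{equation}\label{score}
\|vS_g-f'/f\|_f\le|v-1|/\bar\sigma+\eta_n .
\end{equation}
Set $L_0=\sum_i(Z_i+S_f(y_i))^2$. By (\ref{tweedie}), its mean exceeds the oracle risk by at most $1/n$.

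It remains to control the loss uniformly over $\mathcal F$. Let $W$ be the set of points within $2\log n$ of an entry of $\theta^*$. It is covered by $O((\log n)^2)$ unit intervals. The unit ball of $C^2[0,1]$ has uniform $\epsilon$-entropy $O(\epsilon^{-1/2})$ \cite[Theorem 2.7.1]{VW}. Hence $\mathcal F$ contains an $n^{-2/3}$-net for the supremum norm on $W$ whose log cardinality is at most $n^{1/3}(\log n)^C$. For $h\in\mathcal F$, let
\[
X_i(h)=\{(Z_i+h(y_i))^2-(Z_i+S_f(y_i))^2\}\,1\{|Z_i|\le2\log n\}.
\]
Then $|X_i(h)|\le4b|h-S_f|(y_i)\le8b^2$, and $\sum_iEX_i(h)^2\le16b^2n\|h-S_f\|_f^2$. By (\ref{tweedie}) and the Gaussian tail bound, $\sum_iEX_i(h)\le n\|h-f'/f\|_f^2+1$. Bernstein's inequality and a union bound show that, except with probability $e^{-n^{1/3}}$,
\[
\sum_iX_i(h)\le n\big(\|h-f'/f\|_f+\eta_n\big)^2
\]
throughout the net. Replacing any $h\in\mathcal F$ by its nearest net point changes the sum by $O(bn^{1/3})$ and the norm by at most $2n^{-2/3}$. So the inequality holds on all of $\mathcal F$, with a larger $\eta_n$. Finally, $\Pr(\max_i|Z_i|>2\log n)\le2ne^{-2(\log n)^2}$. Together with (\ref{score}), this proves the lemma.
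\end{proof}

The last lemma serves both lower bounds.

\begin{lemma}\label{two}
Let $n^{-1/3}\le q\le q_0$, and suppose that $\chi^2:=C_1k^4q^{2k}\le(\log n)/n$. For an estimator $\hth$, let $R_0$ be its regret at $(0,\sqrt{\Lambda(q)})$, and let $R_1$ be its largest regret over $\Theta_k(A)$. Then, uniformly in $k$, $q$ and $\hth$,
\begin{align}
R_1&\ge\Big(1-\tfrac12\sqrt{e^{n\chi^2}-1}-o(1)\Big)\,n\psi_1(q),\label{low1}\\
\sqrt{R_1}&\ge(1-o(1))\sqrt{n\psi_2(q)}-e^{n\chi^2/2}\sqrt{\Lambda_0R_0}.\label{low2}
\end{align}
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(q)$ and take $G$ from Theorem \ref{thmres}(b). Let $P_0$ be the law of $y$ when $\theta^*=0$ and $\sigma^{*2}=\Lambda$. Let $P_1$ be its law when the $\theta_i^*$ are iid from $G$ and $\sigma^*=1$. All these parameters lie in $\Theta_k(A)$, and $1+\chi^2(P_1\|P_0)\le e^{n\chi^2}$.

Let $\delta(y)$ be the posterior mean of $\theta^*$ under $P_1$. It applies one function to each coordinate, so its risk is at least the oracle risk for every $\theta^*$. Averaging the regret over $\theta^*$ gives
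\[
E_1\|\hth-\delta(y)\|^2\le R_1,\qquad\text{while}\qquad E_0\|\hth\|^2=\Lambda R_0\le\Lambda R_1 .
\]
By the Cauchy--Schwarz inequality, $E_1y_1^2=\Lambda+O(\chi)$ and $E_1y_1^4\le C$. Thus $y^T\delta(y)$ has mean $nE_1\theta_1^{*2}=n(\Lambda-1+O(\chi))$ and variance at most $nE_1(\theta_1^{*2}y_1^2)\le Cn$. Since $\Lambda-1\ge2n^{-1/3}$, Chebyshev's inequality shows that, with $P_1$-probability $1-o(1)$,
\begin{equation}\label{norm}
\|\delta(y)\|\ge\frac{y^T\delta(y)}{\|y\|}\ge(1-o(1))\sqrt{n\psi_2(q)} .
\end{equation}
The measure $\min(P_0,P_1)$ has mass at least $1-\frac12\sqrt{e^{n\chi^2}-1}$. By the triangle inequality, the $L_2$ norm of $\delta(y)$ under this measure is at most $(1+\sqrt\Lambda)\sqrt{R_1}$. Since $\psi_2=(1+\sqrt\Lambda)^2\psi_1$, this gives (\ref{low1}). For (\ref{low2}), combine (\ref{norm}) with
\[
\sqrt{R_1}\ge E_1\|\delta(y)\|-E_1\|\hth\|,\qquad E_1\|\hth\|\le e^{n\chi^2/2}(E_0\|\hth\|^2)^{1/2}.\qedhere
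\]
\end{proof}

\vskip0.1in
{\noindent\bf Proof of Theorem \ref{thmmm}}
\vskip0.05in

Put $q=n^{-1/(2k)}$. Suppose first that $2\le k\le A\log n$ and $n$ is large. Then $q\ge n^{-1/4}$.

For the lower bound, apply (\ref{low1}) with $q$ replaced by $q'=q(4C_1k^5)^{-1/(2k)}$. Then $n\chi^2=1/(4k)$, so
\[
R(n,k)\ge\big(1-\tfrac12k^{-1/2}-o(1)\big)\,n\psi_1(q').
\]
The ratio $q'/q$ is bounded below, and it tends to one if $k\to\infty$. Both lower bounds follow.

For the upper bound, use the estimator (\ref{est}) and rescale so that $\sigma^*=1$. Let $T=\sqrt n\,d(P_n,f)/C_0$. By Lemma \ref{emp}, $\Pr(T\ge t)\le e^{-t^2}$ for $t\ge1$. Work on the intersection of $\{T\le\log n\}$ with the event of Lemma \ref{plug}. The complement contributes $o(1)$ to the risk, because $\ell\le\max_i|Z_i|$ bounds the loss by $n(n+1)^2\max_iZ_i^2$.

Any two members of $\mC\cup\{f\}$ are within distance $2C_0(T+\sqrt k)/\sqrt n$. Hence $\mC\subset\mG$. By Theorem \ref{thmres}(a), the ratio of their variances is at most $\Lambda(\widehat q)$, where
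\[
\widehat q=q\{Ck^8(1+T)\}^{1/k}\le q_0 .
\]
Some interval of length $2\ell$ has $P_n$-mass at least $1/k$. By (\ref{kol}) its $f$-mass is at least $1/(2k)$, so $\ell\ge1/(2k)$. The truncation in (\ref{est}) is therefore inactive.

With $v=\sigma_-\sigma_+$, we have $|v-1|/\bar\sigma\le\Lambda(\widehat q)-1\le C\widehat q$. If $T<\sqrt k$, then $f\in\mC$ and $\sigma_-\le1\le\sigma_+\le\bar\sigma$. In that case $|v-1|\le\sigma_+-\sigma_-$, so
\[
|v-1|/\bar\sigma\le1-\sigma_-/\sigma_+\le\sqrt{\psi_1(\widehat q)} .
\]
Since $n^{-0.3}=o(q)$, Lemma \ref{plug} yields
\[
\frac{\Reg(\hth;\theta^*,1)}n\le(1+o(1))\,\psi_1\big(q(Ck^9)^{1/k}\big)+Cq^2E\big[(1+T)1\{T\ge\sqrt k\}\big].
\]
The right side is at most $Cq^2$. If $k\to\infty$, it is $(1+o(1))\psi_1(q)$.

It remains to treat the other values of $n$ and $k$. The sample mean is minimax for a common normal mean, so $R(n,1)=1$. Also, $R(n,k)$ is nondecreasing in $k$ and at most $n$. Together with the case $A=1$, these facts give the two-sided bound for $k=1$, for bounded $n$, and for $k>\log n$. If $k/\log n\to\infty$, monotonicity gives $\liminf R(n,k)/n\ge\psi_1(e^{-1/(2A)})$ for every $A$. Thus $R(n,k)/n\to1$, and $\psi_1(q)\to1$ as well. A general sequence $k_n\to\infty$ is handled by passing to subsequences. \qed

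\vskip0.15in
{\noindent\bf Proof of Theorem \ref{thmt}}
\vskip0.05in

Rescale so that $\sigma^*=1$. This replaces $b_\sigma$ by a number in $[n^{-4A},1]$ and leaves the rest of (\ref{prior}) unchanged. Let $p_{\theta,\sigma}$ be the $N(\theta,\sigma^2\mathrm{Id})$ density.

Call an increment a \emph{jump} if its absolute value exceeds $n^{-14}\sigma$. Under the prior, jumps occur independently with probability $p_n\le C(sn^{14})^\nu$. For large $c_0$ we have $np_n\le1/2$. Let $J-1$ be the number of jumps. Obtain $\theta^\flat$ from $\theta$ by keeping $\theta_{r(1)}$ and the jumps, and setting all other increments to zero. Then $\theta^\flat$ has at most $J$ distinct entries, and
\[
\|\theta-\theta^\flat\|\le n^{-12}\sigma .
\]
The \emph{flattened model} has the same prior $\Pi$ but likelihood $p_{\theta^\flat,\sigma}$. Denote its marginal density by $m^\flat$, its posterior by $\Pi^\flat(\cdot|y)$, and its posterior mean of $\theta^\flat$ by $\hth^\flat$.

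\emph{Step 1: prior mass.} Let $\theta^*_{(1)}\le\dots\le\theta^*_{(n)}$ be the sorted entries of $\theta^*$. Let $\theta^{*r}$ be the vector with entry $\theta^*_{(i)}$ in position $r(i)$. Consider the following prior event, which is independent of $r$:
\begin{itemize}
\item $1\le\sigma\le1+1/n$ and $|\theta_{r(1)}-\theta^*_{(1)}|\le n^{-3}$;
\item whenever $\theta^*_{(i)}>\theta^*_{(i-1)}$, the corresponding increment exceeds $\theta^*_{(i)}-\theta^*_{(i-1)}$ by an amount in $[n^{-4},2n^{-4}]$;
\item there are no other jumps.
\end{itemize}
The density of $s\,t_\nu$ is at least $cs^\nu n^{-A(\nu+1)}$ on $[-3n^A,3n^A]$. So this event has probability at least $s^{\nu(k-1)}n^{-Ck}$. On it, $\|\theta^\flat-\theta^{*r}\|_\infty\le3n^{-3}$. Hence $p_{\theta^\flat,\sigma}(y)\ge cp_{\theta^{*r},1}(y)$ whenever $\|y-\theta^{*r}\|^2\le2n$. It follows that
\begin{equation}\label{dom}
m^\flat(y)\ge\frac{e^{-L}}{n!}\sum_rp_{\theta^{*r},1}(y)\,1\{\|y-\theta^{*r}\|^2\le2n\},
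\end{equation}
where
\[
L=\nu(k-1)\log(1/s)+C_2k\log n
\]
and $C_2\ge1$ does not depend on $c_0$. Note that $L\le CkK\log n\le C(\log n)^3$.

Let $\mA=\{\|y-\theta^*\|^2\le2n\}$. For every permutation invariant function $F\ge0$, (\ref{dom}) gives
\begin{equation}\label{change}
E[F(y)1_{\mA}]\le e^L\int F\,m^\flat .
\end{equation}
At least a fraction $k^{-n}$ of the permutations satisfy $\theta^{*r}=\theta^*$. So (\ref{dom}) also gives $m^\flat(y)\ge(Ck)^{-n}$ on $\mA$.

\emph{Step 2: reduction to the flattened model.} Fix $y\in\mA$, and let $\Omega=\{\sigma\le n,\ \|y-\theta^\flat\|\le n^2\sigma\}$. For $\theta'=\theta$ and for $\theta'=\theta^\flat$,
\begin{equation}\label{off}
\int_{\Omega^c}(1+\|\theta'-y\|^2)\,p_{\theta',\sigma}(y)\,d\Pi\le n^{-n/2}\le n^{-n/3}m^\flat(y).
\end{equation}
Indeed, the integrand is at most $2n^{2-n}$ when $\sigma>n$. On the rest of $\Omega^c$ it is at most $\sigma^{-n}e^{-n^4/4}$, and the inverse gamma prior satisfies $\int\sigma^{-n}d\Pi\le e^{Cn\log n}$.

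On $\Omega$, the ratio of the two likelihoods is $1+O(n^{-10})$. Also $\|\theta^\flat-y\|\le n^3$ and $\|\theta-\theta^\flat\|\le n^{-11}$ there. Thus the two posteriors are within $O(n^{-10})$ in total variation, and $\|\hth^{\,t}-\hth^\flat\|=O(n^{-7})$. Since $\|\hth^\flat-\theta^*\|=O(n^3)$, the two losses differ by $o(1)$.

\emph{Step 3: a mixture representation.} Given $J$, let $\mu_1,\dots,\mu_J$ be the successive levels of $\theta^\flat$ along $r$. Label each index by its block. The labels are exchangeable and independent of the levels and of $\sigma$. The block sizes are uniform over the compositions of $n$ into $J$ positive parts.

The same law of the labels arises as follows. Draw $w\sim\mbox{Dirichlet}(1,\dots,1)$ and distinct indices $i_1,\dots,i_J$ uniformly at random. Give $i_l$ the label $l$, and draw all other labels independently from $w$. These labels are exchangeable too. The counts of the $n-J$ other labels are uniform over the compositions of $n-J$ into $J$ nonnegative parts, so the block sizes have the required law.

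Let $\omega=(J,\mu,w,\sigma,i_1,\dots,i_J)$ and $g_\omega=\sum_lw_l\phi_\sigma(\cdot-\mu_l)$. In the flattened model, the pairs $(\theta_i^\flat,y_i)$ are independent given $\omega$. So the conditional mean $\tau_\omega$ of $\theta^\flat$ given $(\omega,y)$ has entry $\mu_l$ at $i_l$. Its other entries are $y_i+\sigma^2g_\omega'(y_i)/g_\omega(y_i)$.

\emph{Step 4: posterior concentration.} Put $x=L+10(A+1)\log n$ and $\epsilon_n=C_0\sqrt{x/n}$. The event $\mA'=\{d(P_n,f)\le\epsilon_n\}$ is permutation invariant, and its probability is at least $1-e^{-x}$. Let $\Gamma$ be the set of $(\omega,y)$ such that
\begin{itemize}
\item[(i)] $J\le k$;
\item[(ii)] $d(g_\omega,f)\le3\epsilon_n$;
\item[(iii)] $|y_{i_l}-\mu_l|\le\sigma(\log n)^2$ for all $l$, and $\sigma g_\omega(y_i)\ge\sqrt\rho$ for all other $i$.
\end{itemize}
We bound the probability of $\Gamma^c\cap\mA'$ under the joint law of the flattened model.

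Condition (i) fails with probability at most $(np_n)^k$. We have $e^L(np_n)^k\le s^\nu n^{Ck}$, with $C$ independent of $c_0$. Since $k\le K$, this is at most $n^{-10}$ when $c_0$ is large.

Now condition on $\omega$ with $J\le k$. By (\ref{kol}), the average law of the $y_i$ is within distance $\sqrt{k/n}\le\epsilon_n$ of $g_\omega$. If (ii) fails and $\mA'$ occurs, then $P_n$ is more than $\epsilon_n$ from this average law. By Lemma \ref{emp}, this has probability at most $e^{-x}$. By the last bound of Lemma \ref{der}, (iii) fails with probability at most
\[
2ke^{-(\log n)^4/2}+Cn\sqrt k\,\rho^{1/4}\le e^{-L}n^{-10}.
\]
The function $\Pi^\flat(\Gamma^c|y)$ is permutation invariant, so (\ref{change}) gives
\begin{equation}\label{conc}
E\big[\Pi^\flat(\Gamma^c|y)\,1_{\mA\cap\mA'}\big]\le3n^{-10}.
\end{equation}
We have $\epsilon_n^2\le CkK\log n/n$. So on $\Gamma$, the density $g_\omega$ belongs to $\mG$, and Theorem \ref{thmres}(a) gives $\Lambda(\bar q)^{-1}\le\sigma^2\le\Lambda(\bar q)$, where $\bar q\le q_0$. Together with Step 2, this proves (a).

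\emph{Step 5: the risk.} Let $\mA''$ be the intersection of $\mA$, $\mA'$ and the event of Lemma \ref{plug}. The $t$ law is a normal scale mixture. Given $r$, $\sigma$ and the mixing scales, the prior on $\theta$ is $N(0,\sigma^2\Sigma)$ for some $\Sigma$, and the posterior mean is $\Sigma(\mathrm{Id}+\Sigma)^{-1}y$. Therefore $\|\hth^{\,t}\|\le\|y\|$ for every $y$. By the Cauchy--Schwarz inequality, the complement of $\mA''$ contributes at most $Cn^{2A+1}n^{-5(A+1)}=o(1)$ to the risk.

On $\mA''$, Jensen's inequality and (\ref{off}) give
\[
\|\hth^\flat-\theta^*\|^2\le\sup_{\omega:(\omega,y)\in\Gamma}\|\tau_\omega-\theta^*\|^2+Cn^6\,\Pi^\flat(\Gamma^c|y)+o(1),
\]
where an empty supremum is zero. By (\ref{conc}), the middle term contributes $o(1)$ to the risk.

If $k=1$, all entries of $\tau_\omega$ equal $\mu_1$. Apply (ii) and (\ref{kol}) to the interval $(-\infty,\mu_1]$ to get $|\mu_1-\theta_1^*|\le C\epsilon_n$. Here $L=C_2\log n$, so the supremum is at most $Cn\epsilon_n^2\le C\log n$. This proves (b).

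Let $k\ge2$. For $i\notin\{i_1,\dots,i_J\}$, condition (iii) and Lemma \ref{der} show that the $i$th entry of $\tau_\omega$ is within $C(\log n)^2\sqrt\rho$ of $y_i+\sigma^2S_{g_\omega}(y_i)$. Each of the other $J\le k$ entries is within $C(\log n)^2$ of $\theta_i^*$. Apply Lemma \ref{plug} with $v=\sigma^2$. Since $\bar\sigma\ge\sigma$,
\[
|v-1|/\bar\sigma\le|\sigma-1/\sigma|\le\sqrt{\psi_2(\bar q)} .
\]
Thus the supremum is at most
\[
L_0+n\big(\sqrt{\psi_2(\bar q)}+n^{-0.3}\big)^2+(\log n)^C .
\]
Since $\bar q\ge n^{-1/4}$, taking expectations proves (c). \qed

\vskip0.15in
{\noindent\bf Proof of Theorem \ref{thmad} and Corollary \ref{cor}}
\vskip0.05in

Choose $q$ so that $nC_1k^4q^{2k}=(1/4-\gamma/2)\log n$. The ratio of $q$ to $(\log n/n)^{1/(2k)}$ is bounded below, and it tends to one if $k\to\infty$. Lemma \ref{two} applies, and $R_0\le n^\gamma$. The last term in (\ref{low2}) is $O(n^{1/8+\gamma/4})=o(n^{1/4})$. On the other hand, $\sqrt{n\psi_2(q)}\ge cn^{1/4}$ because $k\ge2$. Hence $R_1\ge(1-o(1))n\psi_2(q)$, which proves Theorem \ref{thmad}.

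By Theorem \ref{thmt}(b), $\hth^{\,t}$ satisfies the hypothesis of Theorem \ref{thmad} for large $n$. If $K$ is fixed, then $\bar q\asymp(\log n/n)^{1/(2k)}$. If $k/\log\log n\to\infty$, then $\bar q$ and $(\log n/n)^{1/(2k)}$ both equal $(1+o(1))n^{-1/(2k)}$. In each case Theorem \ref{thmt}(c) matches the lower bound, which proves the corollary. \qed

\end{document}
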